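# Generic Identifiability of Deep Generative Models under Self-Masking and Latent-Dependent Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a value is recorded may depend on the value itself, on other unrecorded values, and on the latent factors behind the data. Ma and Zhang (2021) proposed an identifiability theorem for generative models with all three dependencies. We show that their conditions are not sufficient, and we prove a replacement for Gaussian decoders with logistic, piecewise-affine missingness networks. If the latent dimension is below the data dimension and the network's latent input is bounded, then for almost every linear or leaky-ReLU network the observed data determine the complete-data distribution. No auxiliary variable or injectivity is needed. Uniqueness holds against competing models of any latent dimension, prior, decoder and network size. The criterion is sharp: generic identification is guaranteed exactly when the law of the decoder output is singular. We also treat Gaussian latent inputs and designs without complete cases.

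## 1 Introduction

An imputation model is useful only if the recorded data determine what it says about the unrecorded data. When values are missing not at random (MNAR) [1], this can fail even with infinitely many samples, because a change in the data distribution can be offset by a change in the missingness mechanism.

Deep generative methods such as not-MIWAE [2] and GINA [3] fit a variational autoencoder together with a neural missingness model. In GINA, each missingness indicator may depend on the whole data vector $X$ and on the latent variable $Z$. Proposition 1 of [3] asserts that such models are identifiable under subset identifiability and positivity. That statement is false (Section 2.2). The recent theorem of Xie, Xue and Wang [4] excludes both self-masking and dependence on the latent variables that generate $X$. We know of no valid theorem for deep decoders that allows both.

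We make three contributions.

- We give conditions under which at most $2^D$ explicit distributions on $\mathbb R^D$ fit the observed data, and a further condition under which only one does (Theorem 1). These conditions concern the ground truth alone.
- We show that the conditions hold for almost every missingness network when the decoder output has a singular law. For every other law, we construct a positive-measure set of mechanisms under which identification fails (Theorem 2).
- We extend the conclusion to Gaussian latent inputs, as used in GINA (Theorem 3), and to data without complete cases (Corollary 2).

## 2 Backgrounds

### 2.1 Problem setting

**Basic notation.** Let $X\in\mathbb R^D$ be the complete data and $R\in\{0,1\}^D$ the mask, with $R_d=1$ when $X_d$ is recorded. The recorded and unrecorded parts are $X_o$ and $X_u$. We write $\sigma(s)=1/(1+e^{-s})$, and $\phi_\Sigma$ for the $N(0,\Sigma)$ density. The translate of a measure $\mu$ by $w$ is $\tau_w\mu$. A measure is *singular* if a Lebesgue-null set carries it.

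**Data setting S.** The latent variable $Z$ has an arbitrary law on an arbitrary measurable space. For measurable maps $f,\eta$ and a positive definite $\Sigma$,

$$X=f(Z)+\epsilon,\qquad V=\eta(Z)\in\mathbb R^J,\qquad P(R=\mathbf 1\mid X,Z)=\prod_{d=1}^D\sigma(g_d(X,V)),\tag{1}$$

where $\epsilon\sim N(0,\Sigma)$ is independent of $Z$. The *missingness network* $g$ is a finite feed-forward network. Its activations are continuous and piecewise affine, with finitely many pieces. We call $V$ the *latent input*, and write $\nu$ for the law of $f(Z)$ and $p$ for the density of $X$.

Only the complete pattern is constrained in (1). The setting therefore includes conditionally independent indicators, as in [3], and also autoregressive ones, where one indicator causes another.

**Problem.** The law of $(X_o,R)$ determines the continuous function

$$q(x)=\mathbb E\Big[\phi_\Sigma(x-f(Z))\prod_d\sigma(g_d(x,V))\Big].$$

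A *candidate* is any second model in setting S, and its components carry primes. We ask whether $q'=q$ forces $p'=p$. If so, every conditional $p(X_u\mid X_o)$ is identified.

### 2.2 Subset identifiability is not enough

Proposition 1 of [3] assumes correct specification (A1), identifiability of the decoder parameters from blocks of complete data (A2), and positivity of suitable patterns (A3). The following counterexample extends Example 3 of Miao, Ding and Geng [5].

**Example 1.** Fix a matrix $F$. Let $Z\sim N(0,I)$, $\Sigma=I$, $V=Z$ and $f_\theta(z)=Fz+\theta$. Allow all affine logits, with conditionally independent indicators. Then A2 holds because $\mathbb EX_d=\theta_d$, and A3 holds because all patterns have positive probability.

Let the truth be $\theta=0$ and $g_d=x_d-(Fz)_d-\frac12$, so that A1 holds. For $S\subset\{1,\dots,D\}$, take instead $\theta=\mathbf 1_S$ and negate the logits in $S$. The identity

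$$\phi_1(t)\,\sigma(t-\tfrac12)=\phi_1(t-1)\,\sigma(\tfrac12-t)$$

shows that each pair $(R_dX_d,R_d)$ keeps its law given $Z$. These pairs are independent given $Z$. Hence $2^D$ different data distributions produce the same observed law.

The proof in [3] sums $p(X_O,R)$ over all masks, including masks under which $X_O$ is not recorded. The observed law does not determine those terms.

### 2.3 Missingness networks and their tails

**Definition.** A pair $(A,b)$ is a *tail* of $g$ if $A\in\mathbb R^{D\times D}$, the map $b$ is continuous with at most linear growth, and

$$g(x,v)=Ax+b(v)\quad\text{whenever }x\in C\text{ and }|x|\ge K(1+|v|),$$

for some nonempty open cone $C$ and some $K<\infty$.

**Lemma 1.** *Every nonempty open cone contains the cone of a tail. A network has finitely many tails.*

We write $a_d$ for the $d$th row of $A$. For $S\subset\{1,\dots,D\}$, put $a_S=\sum_{d\in S}a_d$ and $b_S=\sum_{d\in S}b_d$, and define

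$$p_S(x)=\mathbb E\big[\phi_\Sigma(x-f(Z))\,e^{a_S\cdot x+b_S(V)}\big],\qquad \kappa_S=\int p_S(x)\,dx\in(0,\infty].$$

Thus $p_\emptyset=p$. All proofs are in the appendices.

## 3 Establishing identifiability under MNAR

### 3.1 Sufficient conditions

The first three assumptions concern a single tail of the true network.

**Assumption B1 (distinct directions).** No row of $A$ is a multiple of another.

**Assumption B2 (no resonance).** For every $t\in\mathbb Q^D\setminus\{0\}$, the measures $\nu$ and $\tau_{\Sigma A^\top t}\nu$ are mutually singular.

Far from the origin, logistic selection acts like a signed sum of shifted, reweighted copies of $\nu$. Assumption B2 keeps these copies apart. It also implies that every $a_d$ is nonzero.

**Assumption B3 (no mirror).** $\kappa_S\ne1$ for every nonempty $S$.

This excludes the coincidence in Example 1. The last assumption offers three ways to separate noise from signal.

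**Assumption N.** One of the following holds:

1. $\Sigma'=\Sigma$.
2. Both $f$ and $f'$ are bounded.
3. Both covariances are multiples of the identity, and both $\nu$ and $\nu'$ are singular.

**Theorem 1 (Identifiability against all candidates).** *Let the truth and a candidate follow setting S, with bounded latent inputs, and assume N. Suppose that a tail of the true network satisfies B1 and B2. If $q'=q$, then $\Sigma'=\Sigma$ and*

$$p'=p_S\quad\text{for some }S\text{ with }\kappa_S=1.$$

*In particular, at most $2^D$ data distributions fit the observed law. If this tail also satisfies B3, then $\nu'=\nu$ and $p'=p$.*

The candidate need not satisfy B1–B3. It may have a different latent space and a larger network. Example 1 with $F=0$ and no latent input satisfies B1 and B2, so the bound $2^D$ is attained.

### 3.2 When the conditions hold

The law $\nu$ is singular whenever $f:\mathbb R^H\to\mathbb R^D$ is locally Lipschitz and $H<D$, whatever the prior. This property decides generic identifiability.

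**Theorem 2 (Dichotomy).**

*(a) Let $\nu$ be singular. Let $g$ be affine, or a fully connected leaky-ReLU network with hidden widths at least two and an affine output layer. Outside a Lebesgue-null set of weight matrices, every tail satisfies B1 and B2, for all biases. With the other parameters fixed, B3 holds for all output biases outside finitely many hyperplanes. For ordinary ReLU, the same holds for every tail on whose cone at least two units of each hidden layer diverge to $+\infty$.*

*(b) Consider self-masking logits $g_d=\alpha_dx_d+\beta_d(v)+c_d$. Suppose that $\Sigma$ is diagonal and each $f_d(Z)$ is a measurable function of the other coordinates of $f(Z)$. Then B1–B3 hold for almost every $(\alpha,c)$.*

*(c) Suppose that $\nu$ is not singular. Adjoin to $Z$ an independent fair sign $V$, and take conditionally independent indicators with $g=Ax+wV+c$. For every $A$ near $0$ and almost every $(w,c)$, a continuum of data distributions produce the same law of $(X_o,R)$. They arise by changing only the prior.*

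*(d) The conclusion of (c) holds for every $A$ and almost every $(w,c)$ if $Z\sim N(0,I_D)$, $f(z)=(|z_1|,z_2,\dots,z_D)$ and $V=\operatorname{sign}Z_1$.*

By (d), the sufficient condition $H<D$ cannot be weakened to $H\le D$.

### 3.3 Relaxing the bounded-input assumption

One can enforce a bounded input by giving the network $V=\tanh Z$, which loses no information about $Z$. Some restriction on the candidate is necessary.

**Proposition 1.** *For every $D$, Theorem 1 becomes false if the candidate's latent input is unrestricted, even when B1–B3 hold and $\Sigma'=\Sigma$.*

GINA gives a Gaussian $Z$ directly to the network. We can cover this case if the decoders are bounded and the candidate is also generic.

**Theorem 3 (Unbounded latent inputs).** *Let both models follow setting S, with bounded decoders. Suppose that $|V|$ and $|V'|$ have finite exponential moments of every order, and that $V$ is a measurable function of $f(Z)$. Assume B2 for one tail of the truth and for every tail of the candidate. Then the conclusions of Theorem 1 hold.*

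## 4 Consequences for GINA

**Learning.** In a correctly specified family, the population maximum likelihood solutions are the parameters that reproduce the observed law. Denote their set by $\Theta$.

**Corollary 1.** *Suppose that the hypotheses of Theorem 1 or Theorem 3 hold for every member of a correctly specified family, and that B3 holds. Then every element of $\Theta$ has the true data distribution. If $\theta\mapsto p_\theta(X)$ is injective, then $\Theta=\{\theta^*\}\times\Theta_\lambda$, where $\Theta_\lambda$ is a set of mechanism parameters.*

This is the conclusion sought in [3], with ordinary complete-data identifiability in place of A2.

For example, take a Gaussian prior, $H<D$, a neural decoder, known noise and a leaky-ReLU missingness network reading $(X,\tanh Z)$. For every decoder and almost every true missingness network, all population likelihood maximizers recover $p(X)$.

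If the network reads $Z$ itself, take the decoders to be injective with a final hidden $\tanh$ layer. The same conclusion then holds after removing a null set of mechanism parameters for each decoder. Neither statement uses an auxiliary variable, the need for which is the main limitation named in [3].

**Data without complete cases.** Suppose that an independent design mask with known law also deletes entries, as when each respondent receives only part of a questionnaire.

**Corollary 2.** *Let both models have diagonal noise covariance, bounded latent inputs, and conditionally independent indicators whose logits $g_d$ depend only on $(x_d,v)$. Assume case 1 or 2 of N. Let blocks $O_1,\dots,O_m$ cover the coordinates, and suppose that:*

- *the design retains each entire block with positive probability;*
- *the true submodel on each block satisfies B1–B3;*
- *all blocks contain a set $O_0$ such that $f(Z)$ is a measurable function of $f_{O_0}(Z)$.*

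*Then equality of the observed laws implies $p'=p$.*

Assumption A5 of [3] says that any $D_0$ decoder outputs determine $Z$. If $D_0<D$, Theorem 2(b) shows that blocks of size $D_0+1$ generically suffice for its self-masking logits, however large $D$ is.

**Imputation given the mask.** For logits affine in $x$, the mechanism is also recovered.

**Corollary 3.** *Assume B3 and the hypotheses of Theorem 1 or Theorem 3. Let both models have conditionally independent indicators, with logits of the form $Ax+b(v)$ everywhere. If the rates $P(R_d=1)$ are distinct, then the observed law determines the law of $(X,R)$, and hence $p(X_u\mid X_o,R)$.*

## 5 Related works

The closest classical work is by Miao, Ding and Geng [5]. They characterize the sign ambiguity of logistic selection for a univariate normal outcome, and our densities $p_S$ generalize their second solution. Their theorems for finite normal mixtures assume tail conditions that exclude the logistic link. Sportisse et al. study self-masking in linear Gaussian factor models [6] and class-dependent self-masking in finite mixtures [7]. We allow continuous nonlinear mixtures, and every indicator may depend on every coordinate and on the latent variable.

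Nonparametric results rely on conditional independence restrictions. Xie et al. [4] assume no self-censoring given latent variables that are independent of $X$ and $Z$. Li et al. [8] allow self-censoring, using the other outcomes as shadow variables under a completeness condition. These works do not fix the link or the noise family, so our theorems do not contain theirs. Their restrictions exclude the general mechanism (1).

For complete data, Khemakhem et al. [9] and Kivva et al. [10] identify decoders up to specified equivalences. Our results recover $\nu$, after which such theorems apply under their own hypotheses.

Using complex poles to identify sigmoidal networks is a technique of Fefferman [11]. Shi [12] uses complex zeros and Laplace uniqueness for mixtures of logistic distributions. Appendix D uses the classical bounded-moment theorem [13] and a differentiation argument familiar from Radon support theorems [14]. We prove both steps there.

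## 6 Conclusion

A low-dimensional decoder generically makes the data distribution identifiable under neural missingness that depends on both $X$ and $Z$. Singularity of the decoder law is the exact requirement for this guarantee.

The results are population statements. They rely on Gaussian noise, the logistic link and piecewise-affine missingness networks, and they give no robustness to misspecification. Estimation rates remain open, as does the case where the decoder and the latent input are both unbounded.

## A Proof of Lemma 1

Process the units in topological order. Suppose that, on the current region, a pre-activation equals $\alpha\cdot x+\beta(v)$, with $\beta$ continuous and of linear growth.

If $\alpha=0$, the output is again such a function of $v$ alone. Otherwise, shrink the cone so that $\alpha\cdot x$ has constant sign and $|\alpha\cdot x|\ge\delta|x|$ for some $\delta>0$. Then enlarge $K$ so that the pre-activation stays in one unbounded piece of the activation. The output has the required form.

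The resulting pair $(A,b)$ depends only on finitely many sign choices. Running the construction inside the cone of any given tail reproduces that tail. ∎

## B Proof of Theorem 1

### B.1 Logistic mixtures

Let $\rho$ be a nonzero finite positive measure on pairs $(y,b)\in\mathbb R^D\times[-B,B]^D$, with all exponential moments of $y$ finite. Define

$$L(x)=\int e^{x\cdot y}\,\Pi(x,b)\,d\rho,\qquad \Pi(x,b)=\prod_d\sigma(a_d\cdot x+b_d).\tag{2}$$

Since $|\sigma(s)|\le1$ for $|\operatorname{Im}s|\le\pi/2$, the function $L$ is real analytic on $\mathbb R^D$.

**Flips.** To *flip* $d$, replace $\rho$ by the image of $e^{b_d}\rho$ under $y\mapsto y+a_d$, $b_d\mapsto-b_d$, and then replace $a_d$ by $-a_d$. This preserves $L$, because $\sigma(s)=e^s\sigma(-s)$. Flips are commuting involutions.

**Expansion.** Suppose that some $u$ has $a_d\cdot u>0$ for all $d$. On the nonempty open set where all $a_d\cdot x>B$, geometric series give the absolutely convergent formula

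$$L(x)=\int e^{x\cdot y}\,dG,\qquad G=\sum_{k\in\mathbb N_0^D}(-1)^{|k|}\mu_k,\qquad \mu_k(E)=\int\mathbf 1_E(y-A^\top k)\,e^{-k\cdot b}\,d\rho.\tag{3}$$

If $L=L'$ and the same $u$ works for both, uniqueness of Laplace transforms gives $G=G'$ on bounded Borel sets.

**Lemma 2.** *Let $L=L'$ be two functions of the form (2). Suppose that $A$ satisfies B1, and that the $y$-marginal of $\rho$ is singular to its translate by $A^\top t$ for every nonzero $t\in\mathbb Q^D$. Then $(A',\rho')$ arises from $(A,\rho)$ by flips and a permutation of the factors.*

**Proof.** Flips preserve the hypotheses. Put $\Gamma=A^\top\mathbb Q^D$. The map $t\mapsto A^\top t$ is injective on $\mathbb Q^D$, since a nonzero measure is not singular to itself.

For each $\gamma\in\Gamma\setminus\{0\}$, choose a Borel set $N_\gamma$ carrying the $y$-marginal such that $N_\gamma-\gamma$ has mass zero. Then

$$M=\bigcap_{\gamma\ne0}\big(N_\gamma\setminus(N_\gamma-\gamma)\big)$$

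carries the marginal, and its $\Gamma$-translates are pairwise disjoint. We translate $M$ accordingly whenever we flip.

**Step 1: the slopes agree up to rational factors.** Fix $d$, and suppose that no $a'_j$ is a nonzero rational multiple of $a_d$. Put $\hat a=a_d/|a_d|^2$.

Choose $u\in a_d^\perp$ that is orthogonal to none of the slopes of either model lying outside $\mathbb Ra_d$. By B1 and flips, we may assume $a_j\cdot u>0$ for $j\ne d$. Choose $T>B$ such that $T>B/|c|$ whenever $ca_d$ is a nonzero candidate slope.

Let $W$ be a small ball in $a_d^\perp$ around a large multiple of $u$. (If $D=1$, take $W=\{0\}$.) For $x_0\in W$ and complex $w$ with $|\operatorname{Re}w|<T$, every slope $a\notin\mathbb Ra_d$ then satisfies

$$|\operatorname{Re}\,a\cdot(x_0+w\hat a)|>B+1,$$

and the real part is positive for the true slopes.

In this strip, $w\mapsto L(x_0+w\hat a)$ is holomorphic off the segments $I_n=[-B,B]+i\pi n$, with $n$ odd. The candidate function is holomorphic off segments $I_n/c$, for finitely many irrational $c$. These segments miss all the $I_n$.

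The segments form a locally finite family of compact horizontal subsets of the strip, so their complement is connected. The two functions therefore agree on it. It follows that the integral of $L(x_0+w\hat a)$ around a thin rectangle enclosing $I_n$ is zero.

The residue of $\sigma$ at $i\pi n$ is $1$. By Fubini's theorem,

$$\int e^{y\cdot x_n(b)}\prod_{j\ne d}\sigma\big(a_j\cdot x_n(b)+b_j\big)\,d\rho=0,\qquad x_n(b)=x_0+(i\pi n-b_d)\hat a.$$

The remaining arguments of $\sigma$ have real part above $1$, so we may expand them in geometric series. With $y_k=y-A^\top k$, define

$$\Lambda(E)=\sum_{k\in\mathbb N_0^D,\ k_d=0}(-1)^{|k|}\int\mathbf 1_E(y_k)\,e^{(i\pi-b_d)\hat a\cdot y_k-k\cdot b}\,d\rho.$$

Taking $n=2l+1$ gives, with absolute convergence,

$$\int e^{x_0\cdot y+2\pi il\,\hat a\cdot y}\,d\Lambda=0\qquad(x_0\in W,\ l\in\mathbb Z).$$

By analytic continuation, $x_0$ may be replaced by $x_0+i\xi$ for any $\xi\in a_d^\perp$. Thus the image of the finite complex measure $e^{x_0\cdot y}\Lambda$ on the group $\mathbb R^D/\mathbb Za_d$ has zero Fourier transform, and so it vanishes.

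Define $\psi(m+la_d)=e^{-i\pi\hat a\cdot m}$ for $m\in M$ and $l\in\mathbb Z$, and put $\psi=0$ elsewhere. This function is bounded, Borel and $a_d$-periodic. By disjointness of the translates of $M$, only $k=0$ contributes to its integral. Hence

$$0=\int\psi(y)\,e^{x_0\cdot y}\,d\Lambda=\int e^{x_0\cdot y-b_d\hat a\cdot y}\,d\rho>0,$$

a contradiction.

By B1, different true slopes are matched to different candidate slopes. The candidate has only $D$ slopes. After permuting and flipping its factors, we therefore have

$$a'_d=c_da_d,\qquad c_d\in\mathbb Q,\quad c_d>0.$$

**Step 2: removing the decoder.** Choose any $u$ with $\gamma\cdot u\ne0$ for all nonzero $\gamma\in\Gamma$. Such vectors are dense. Flip both models together so that all $a_d\cdot u>0$. Then $G=G'$.

Every shift in (3), for either model, belongs to $\Gamma$. Restricting $\rho$ and $\rho'$ to $\{y\in F\}$, for a $\Gamma$-invariant Borel set $F$, therefore restricts $G$ and $G'$ to $F$. The restricted mixtures (2) agree on an open set, hence on $\mathbb R^D$.

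Taking $F=(M+\Gamma)^c$ shows that $\rho'$ is carried by $\{y\in M+\Gamma\}$. Taking $F=E+\Gamma$ with $E\subset M$ gives

$$\int_{y\in E}e^{x\cdot y}\,\Pi\,d\rho=\sum_{\gamma\in\Gamma}\int_{y\in E+\gamma}e^{x\cdot y}\,\Pi'\,d\rho'.$$

For fixed $x$, this is an equality of positive measures on $M$. Integrate $m\mapsto e^{-x\cdot m}$ against them to obtain

$$\int\Pi(x,b)\,d\rho=\sum_{\gamma\in\Gamma}e^{\gamma\cdot x}\int_{y\in M+\gamma}\Pi'(x,b)\,d\rho'\qquad(x\in\mathbb R^D).\tag{4}$$

**Step 3: positivity forces $c_d=1$.** Put $m_\gamma=\rho'(y\in M+\gamma)$ and $s_-=\max(-s,0)$. Uniformly in $s\in\mathbb R$ and $|b|\le B$, we have $\log\sigma(s+b)=-s_-+O(1)$. Hence (4) gives

$$\log\sum_\gamma m_\gamma e^{\gamma\cdot x}=h(x)+O(1),\qquad h(x)=\sum_d(c_d-1)(a_d\cdot x)_-.$$

Replace $x$ by $tx$, divide by $t$ and let $t\to\infty$. The left side is convex, so $h$ is convex. The same limit shows that

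$$m_\gamma>0\quad\Longrightarrow\quad\gamma\cdot x\le h(x)\ \text{ for all }x.\tag{5}$$

By B1, some point of $a_d^\perp$ lies on no other hyperplane $a_j^\perp$. Convexity of $h$ near this point gives $c_d\ge1$.

Since $h(u)=0$, (5) gives $\gamma\cdot u<0$ for every nonzero $\gamma$ with $m_\gamma>0$. Put $x=tu$ in (4) and let $t\to\infty$. By dominated convergence, $m_0$ equals the total mass of $\rho$. Dropping the terms with $\gamma\ne0$ from (4) now yields

$$\int\big(1-\Pi(tu,b)\big)\,d\rho\le\int_{y\in M}\big(1-\Pi'(tu,b)\big)\,d\rho'.$$

For $t\ge0$ and each $d$, the left side is at least a positive constant times $e^{-ta_d\cdot u}$. The right side is at most a constant times $\sum_je^{-tc_ja_j\cdot u}$. Therefore

$$\min_jc_j|a_j\cdot u|\le|a_d\cdot u|.$$

This inequality is unaffected by flips and holds for a dense set of $u$. Choose such a $u$ close to the point of $a_d^\perp$ used above. The minimum is then attained at $j=d$, so $c_d\le1$.

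**Step 4: the measures agree.** Now $A'=A$ and $h=0$. By (5), $\rho'$ is carried by $\{y\in M\}$. Evaluate $G=G'$ on $E-A^\top k$, for bounded Borel $E\subset M$:

$$\int_{y\in E}e^{-k\cdot b}\,d\rho=\int_{y\in E}e^{-k\cdot b}\,d\rho'\qquad(k\in\mathbb N_0^D).$$

The Stone–Weierstrass theorem on $[-B,B]^D$ gives $\rho=\rho'$. Undoing the flips proves the lemma. ∎

### B.2 Completing the proof

First assume $\Sigma'=\Sigma$. By Lemma 1, choose a tail of $g'$ whose cone lies in the cone of the given tail of $g$. Define

$$\rho=e^{-y^\top\Sigma y/2}\cdot\operatorname{Law}\big(\Sigma^{-1}f(Z),\,b(V)\big),\tag{6}$$

and define $\rho'$ likewise. The Gaussian weight makes all exponential moments of $y$ finite.

Since the latent inputs are bounded, $q=\phi_\Sigma L$ and $q'=\phi_\Sigma L'$ on a common nonempty open set. So $L=L'$ everywhere, and Lemma 2 applies. Let $S$ be the set of flipped indices. Then

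$$p'(x)=\phi_\Sigma(x)\int e^{x\cdot y}\,d\rho'=\phi_\Sigma(x)\int e^{x\cdot(y+a_S)+b_S}\,d\rho=p_S(x).$$

Integration gives $\kappa_S=1$. Under B3, $S=\emptyset$, and (6) gives $\nu'=\nu$.

It remains to prove $\Sigma'=\Sigma$ in the other cases of N.

In case 2, the decoder is bounded and the logits grow at most linearly. Hence

$$t^{-2}\log q(tu)\longrightarrow-\tfrac12u^\top\Sigma^{-1}u\qquad(t\to\infty)\tag{7}$$

for every $u$, which determines $\Sigma$.

In case 3, suppose that the variances differ. In the model with larger variance, move the excess Gaussian noise into the latent variable and the decoder. This preserves $q$ and makes its decoder law absolutely continuous. The covariances now agree, so $L=L'$ as before.

Absorb any factors with zero slope into the measures, and flip the other factors so that (3) applies with a common $u$. Then $G=G'$, although one is absolutely continuous and the other is singular. Both must vanish, contradicting $L>0$. ∎

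## C Proof of Theorem 2

**(a)** Let a Lebesgue-null Borel set $M$ carry $\nu$. Fubini's theorem gives $\int\nu(M+w)\,dw=0$. Thus $\nu\perp\tau_w\nu$ for all $w$ outside a null set $\mathcal N$.

By the proof of Lemma 1, every tail has

$$A=W_\ell\Delta_{\ell-1}W_{\ell-1}\cdots\Delta_1W_1.$$

Here $W_1$ is the block of the first layer acting on $x$, and the diagonal matrices $\Delta_i$ range over a fixed finite set. For the tails under consideration, each $\Delta_i$ has at least two nonzero entries. Fix one such choice.

For $d\ne j$, the minor of $A$ with rows $d,j$ and columns $1,2$ is a polynomial in the weights. It is not identically zero, since two coordinates can be routed through two units with nonzero slope in every layer. So B1 holds almost everywhere.

Fix a nonzero rational $t$, and write $A^\top t=W_1^\top r$. The vector $r$ does not involve $W_1$, and it is nonzero for almost every choice of the other matrices. When $r\ne0$, the linear map $W_1\mapsto\Sigma W_1^\top r$ is onto $\mathbb R^D$, so the preimage of $\mathcal N$ is null. A countable union over $t$ and the $\Delta_i$ gives B2.

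Finally, adding $c$ to the output bias multiplies $\kappa_S$ by $\exp(\sum_{d\in S}c_d)$. Each tail and each nonempty $S$ therefore exclude at most one hyperplane.

**(b)** B1 holds when all $\alpha_d\ne0$, and B3 is handled as above. For B2, fix a nonzero rational $t$ and an index $d$ with $t_d\ne0$. The measure $\nu$ is carried by a graph $M$ over the other coordinates. Fix all $\alpha_j$ with $j\neq d$. As $\alpha_d$ varies, the sets $M+\Sigma A^\top t$ are disjoint, so only countably many have positive mass. Fubini's theorem and a union over $t$ finish the proof.

**(c)** There are $\delta>0$ and a bounded Borel set $Q$ of positive measure such that, for each $v=\pm1$, the measure $P(f(Z)\in\cdot\,,V=v)$ dominates $\delta\operatorname{Leb}|_Q$. Write $b(v)=wv+c$.

For nonempty $S$, let $\zeta_S$ be a short nonzero vector along coordinate $\min S$. For a bounded set $E$ of positive measure, define

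$$h_\emptyset=\prod_{S\ne\emptyset}\big(I-e^{a_S\cdot\zeta_S}\tau_{\zeta_S}\big)\mathbf 1_E,\qquad h_S=\tau_{-\Sigma a_S}\Big(e^{-a_S\cdot m+a_S^\top\Sigma a_S/2}\,h_\emptyset(m)\Big),$$

where $\tau_\zeta h(m)=h(m-\zeta)$. These functions are bounded. They vanish outside a union of translates of $E$, whose number is bounded in terms of $D$.

If $A$ and the $\zeta_S$ are small enough, continuity of translation in $L^1$ lets us choose $E$ so that all these translates lie in $Q$. Put $h=\phi_\Sigma*h_\emptyset$. We use three facts.

- We have $h\not\equiv0$, since its Fourier transform is a product of nonzero entire functions.
- Completing the square gives $\phi_\Sigma*h_S=e^{-a_S\cdot x}h$.
- For $S\ne\emptyset$, the factor indexed by $S$ makes $h_S$ integrate to zero along coordinate $\min S$. The same then holds for $e^{-a_S\cdot x}h$.

Perturb the law of $(f(Z),V)$ by the signed density

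$$\varepsilon v\sum_Se^{-b_S(v)}h_S(m).$$

For small $|\varepsilon|$, the result is nonnegative and absolutely continuous with respect to the original law. It is therefore obtained by reweighting the prior. The density of $(X,V)$ changes by

$$\varepsilon v\,h(x)\prod_d\big(1+e^{-g_d(x,v)}\big).$$

At the mask whose missing set is $S$, the density of $(X,R)$ consequently changes by

$$\varepsilon\big(e^{-b_S(1)}-e^{-b_S(-1)}\big)\,e^{-a_S\cdot x}h(x).$$

This is zero for $S=\emptyset$. For other $S$, it integrates to zero over $x_S$. So the entire observed law is unchanged, and in particular the total mass remains one.

The data density changes by

$$\varepsilon h(x)\Big[\prod_d\big(1+e^{-g_d(x,1)}\big)-\prod_d\big(1+e^{-g_d(x,-1)}\big)\Big].$$

For almost every $(w,c)$, the bracket is nonzero at $x=0$. A product of nonzero real analytic functions is nonzero, so different $\varepsilon$ give different data distributions.

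**(d)** Here $Q$ can be an arbitrarily large cube in $\{m_1>0\}$. The argument for (c) then needs no restriction on $A$. ∎

## D Proof of Theorem 3

Formula (7) still holds; for its lower bound, restrict to an event on which $V$ is bounded. Thus $\Sigma'=\Sigma$.

Choose tails on a common cone $C$, and define $\rho,\rho'$ by (6). Now $y$ is bounded and $b$ has all exponential moments, so (2) and flips remain well defined. All slopes are nonzero by B2. Shrink $C$ and flip both models so that every slope has positive inner product with every $u\in C$.

Define $\mu_k$, $G$ and their primed versions as in (3). The Laplace integral of $G$ may diverge. However, only finitely many $\mu_k$ meet any half-space $\{u\cdot y\ge-T\}$, locally uniformly in $u\in C$.

**Step 1: the projections of $G$ and $G'$ agree.** Fix $u\in C$. At $x=tu$, the tail formula can fail only when $K(1+|V|)>t|u|$. The probability of this event decays faster than every exponential in $t$. Since $y$ is bounded and $q=q'$, so does $L(tu)-L'(tu)$.

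Let $r$ bound $|u\cdot y|$ in both models, and let $\delta>0$ be the least inner product of $u$ with a slope. Let $G_N$ contain the terms with all $k_d<N$. The exact formula

$$\sigma(s)=\sum_{k=0}^{N-1}(-1)^ke^{-ks}+(-1)^Ne^{-Ns}\sigma(s)$$

and the exponential moments of $b$ give, for fixed $N$,

$$\int e^{tu\cdot y}\,d(G_N-G'_N)=O(e^{t\beta}),\qquad\beta=r-N\delta.$$

Let $\lambda$ be the image of $G_N-G'_N$ under $y\mapsto u\cdot y$. It has compact support. The function

$$z\longmapsto\int_{(\beta,\infty)}e^{z(s-\beta)}\,\lambda(ds)$$

is entire of exponential type. It is bounded on the closed left half-plane and on the positive real axis. The Phragmén–Lindelöf principle bounds it on the two remaining quadrants. It is therefore constant, and letting $z\to-\infty$ shows that it is zero.

Hence $\lambda$ vanishes on $(\beta,\infty)$. The omitted terms of $G$ and $G'$ lie in $\{u\cdot y\le\beta\}$. Letting $N\to\infty$ gives

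$$\int\psi(u\cdot y)\,d(G-G')=0\qquad(u\in C)\tag{8}$$

for every smooth $\psi$ that vanishes near $-\infty$.

**Step 2: $G=G'$.** Differentiating (8) in $u$ gives $\int y^\alpha\psi^{(|\alpha|)}(u\cdot y)\,d(G-G')=0$ for every multi-index $\alpha$. Every admissible $\psi$ is the derivative of another admissible function. So all moments of the compactly supported measure $\psi(u\cdot y)(G-G')$ vanish. Thus $G=G'$.

**Step 3: recovering the slopes.** By B2, the measures $\mu_k$ are mutually singular, and each is equivalent to $\tau_{-A^\top k}\mu_0$. The same holds for the candidate.

The positive and negative parts of $G$ therefore consist of the terms with even and odd $|k|$, respectively. The essential suprema of $u\cdot y$ under these two parts differ by $\min_da_d\cdot u$. Hence

$$\min_da_d\cdot u=\min_da'_d\cdot u\qquad(u\in C).$$

Finitely many hyperplanes cannot cover $C$, so the models share a slope. Label it $a_D=a'_D$.

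The part of $G$ singular to $\tau_{-a_D}|G|$ is the sum of the terms with $k_D=0$, and likewise for $G'$. These smaller sums are thus equal. Repeating the argument matches all the slopes and ends with $\mu_0=\mu'_0$.

Now $\mu_k$ is the part of $|G|$ that is absolutely continuous with respect to $\tau_{-A^\top k}\mu_0$. So $\mu_k=\mu'_k$ for every $k$.

**Step 4: recovering the measure.** Since $V$ is a function of $f(Z)$, we have $b=\chi(y)$ under $\rho$ for some measurable $\chi$. Flips preserve this property. Equality of the $\mu_k$ with $k_d\in\{0,1,2\}$ and all other entries zero gives

$$\int\big(e^{-b_d}-e^{-\chi_d(y)}\big)^2\,d\rho'=0$$

for each $d$. Hence $\rho'=\rho$. Undo the flips and conclude as in Appendix B.2. ∎

## E Proof of Proposition 1

It suffices to treat $D=1$ and then take independent copies. Let

$$F_1(s)=\sigma(2s),\qquad F_0(s)=\sigma(s)-\tfrac14e^{-s}\sigma(2s)=\sigma(s)-\frac1{8\cosh s}.$$

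Both are bounded and holomorphic near the strip $|\operatorname{Im}s|\le\pi/4$, with limits $0$ and $1$ at its two ends. Both have positive imaginary part on its upper edge. This follows from

$$\operatorname{Im}\sigma(n+i\vartheta)=\frac{\sin\vartheta}{2(\cosh n+\cos\vartheta)},\qquad|\cosh(n+i\pi/4)|\ge\frac{\cosh n}{\sqrt2}.$$

Integrating $F_j(\zeta)/(1-e^{4(\zeta-s)})$ around the strip gives the Stieltjes representation

$$F_j(s)=\int\sigma\big(4(s-n)\big)\,\omega_j(n)\,dn,\qquad\omega_j(n)=\tfrac4\pi\operatorname{Im}F_j(n+i\pi/4)>0.$$

Letting $s\to\infty$ shows that each $\omega_j$ is a probability density.

Choose $\kappa\in(0,1)$ with $\kappa+e\kappa^2/4=1$, and define $b$ by $\kappa=e^{-b-1/2}$. Let the truth be $X\sim N(1,1)$, with a constant decoder and logit $-x-b$. It satisfies B1–B3, since $\kappa_{\{1\}}=\kappa$. Moreover,

$$q(x)=\kappa\phi_1(x)\sigma(x+b)=\kappa\phi_1(x)F_0(x+b)+(1-\kappa)\phi_1(x+1)F_1(x+b).$$

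For the candidate, draw $j\in\{0,1\}$ with probabilities $\kappa$ and $1-\kappa$. Use decoder output $-j$, latent input $V'\sim\omega_j$ and logit $4(x+b-V')$. This gives the same $q$, and hence the same observed law when $D=1$. Its data mean is $\kappa-1$, whereas the true mean is $1$. ∎

## F Proofs of the corollaries

**Corollary 1.** Every element of $\Theta$ has $q'=q$, so Theorem 1 or Theorem 3 gives $p'=p$. Injectivity then gives $\theta=\theta^*$. ∎

**Corollary 2.** The sub-density of $X_{O_l}$ on the event that all of $O_l$ is recorded is a known positive multiple of the function $q$ for that block. Theorem 1 identifies the block's noise variances and the law of $f_{O_l}(Z)$.

Write $f(Z)=\chi(f_{O_0}(Z))$. Equality of the block laws forces $f'_{O_l}(Z')=\chi_{O_l}(f'_{O_0}(Z'))$ almost surely, for every $l$. The blocks cover all coordinates and the laws on $O_0$ agree. Thus $\nu'=\nu$ and $\Sigma'=\Sigma$. ∎

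**Corollary 3.** Under B3, the proofs of Theorems 1 and 3 show that $(A',\rho')$ differs from $(A,\rho)$ only by a permutation of the factors. So $(X',R')$ has the law of $(X,R)$ with the indicators permuted. The response rates are observed and distinct, so the permutation is the identity. ∎
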